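\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,times}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\ball}{\mathbb B}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Distributed Estimation of Monotone and Convex Functions:\\ The Value of Each Round of Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax risk of estimating a bounded monotone or convex function of $d$ variables when $m$ machines observe independent copies of a white noise model, each machine may send $b$ bits, and $r$ rounds of communication are allowed. The result holds for all $d,m,b,r$ and every local sample size $n$. For monotone functions with $d\ge2$ there is an intermediate regime in which the risk decays in the number of bits with exponent $(2d)^{-1}+\dots+(2d)^{-r}$. In this regime every additional round gains a polynomial factor, and order $\log\log n$ rounds are necessary and sufficient to match unlimited interaction. For convex functions in every dimension, and for monotone functions of one variable, one round attains the same rate as any number of rounds. The main lower bound is a round elimination argument that covers arbitrary protocols, including those in which every machine speaks in every round.
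\end{abstract}

\section{Introduction}

When data are spread over many machines, the accuracy of an estimate depends on what the machines may say to one another. Two resources are involved. One is the number of bits. The other is the number of rounds, that is, how often the machines may wait for each other's messages before speaking again. For the standard smoothness classes the role of the first resource is well understood, and the second has turned out to matter little. In this paper we show that under shape constraints the number of rounds can determine the rate of convergence, and we find that rate for every number of rounds.

Minimax theory under bit constraints was developed for parametric models by \citet{zhang}, \citet{shamir} and \citet{braverman}, among others. \citet{zl} studied a Sobolev ball of order $\alpha$, with $m$ machines, sample size $n$ at each machine, and one message of $b$ bits from each. Up to logarithmic factors they found the risk to be
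\begin{equation}\label{eq:psi}
\psi_\alpha=\max\Big\{(mb)^{-2\alpha},\ (mnb)^{-\frac{\alpha}{\alpha+1}},\ (mn)^{-\frac{2\alpha}{2\alpha+1}}\Big\},
\end{equation}
and \citet{svz} obtained essentially the same rates independently. \citet{caiwei} removed the logarithms under a constraint on expected total communication, and treated Besov balls with $p\ge2$. Other nonparametric models are considered by \citet{barnes}, \citet{acdens} and \citet{zaman}. Zhu and Lafferty mention multiple rounds as a variant of their model, and they pose estimation under monotonicity and convexity as an open problem. To our knowledge it has remained open. The smoothness results do not settle it, because these classes lie in Besov balls with $p\ge2$ only for smoothness indices too small to give the right rates.

We work in the $d$-dimensional version of their model. Machine $j=1,\dots,m$ observes
\begin{equation}\label{eq:model}
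\dd Y_j(x)=f(x)\,\dd x+\frac1{\sqrt n}\,\dd W_j(x),\qquad x\in[0,1]^d,
\end{equation}
where the $W_j$ are independent Brownian sheets and $f$ takes values in $[0,1]$. Suppose first that $d\ge2$ and that $f$ is nondecreasing in each coordinate. Let $R_r$ be the minimax squared $L_2$ risk with $r$ rounds, and put
\begin{equation}\label{eq:beta}
\beta=\frac{mb}{n^{1-1/d}},\qquad a_r=\sum_{k=1}^r\frac1{(2d)^k}=\frac{1-(2d)^{-r}}{2d-1}.
\end{equation}
Our main result gives three regimes, where $\approx$ means equality up to logarithmic factors.
\begin{itemize}
\item In the \emph{insufficient regime} $\beta\le1$, the bits cannot convey even what one machine knows, and for every $r$
\[ R_r\approx (mb)^{-\frac1{d-1}}. \]
\item In the \emph{sufficient regime} $\beta\ge m^{1/(da_r)}$, the rate is that of the pooled data,
\[ R_r\approx (mn)^{-\frac1d}. \]
\item In the \emph{intermediate regime} $1\le\beta\le m^{1/(da_r)}$, the exponent changes with every round:
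\[ R_r\approx n^{-\frac1d}\,\beta^{-a_r}. \]
\end{itemize}
Convexity behaves differently. For convex $f$ we show that $R_r\approx\psi_{2/d}$ for all $d$ and all $r$. For monotone functions of one variable, $R_r\approx\psi_1$ for all $r$.

Interaction is known to help in some other problems. \citet{daganfeldman} show this for learning linear classifiers. \citet{liu} finds a logarithmic gain for pointwise density estimation when two terminals hold different coordinates of each sample. Closest to us, \citet{acst} prove a polynomial gap between one round and unrestricted interaction for block-sparse means. Our result determines the whole hierarchy between these two extremes, for a classical function class. The hard instances nest the antichain construction for monotone functions \citep{gaowellner,hwcs} inside itself, in the manner of pointer chasing \citep{nw}. The difficulty is that every machine holds noisy information about every pointer and may reuse its data in each round.

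Section~\ref{sec:form} defines the protocols and the risk. Section~\ref{sec:lower} states and proves the lower bounds, and Section~\ref{sec:upper} gives protocols that attain them. Section~\ref{sec:disc} lists some remaining questions. The technical lemmas are proved in the appendix.

\section{Problem formulation}\label{sec:form}

The two function classes are
\begin{align*}
\cM_d&=\{f:[0,1]^d\to[0,1]\ :\ f(x)\le f(y)\text{ whenever }x_i\le y_i\text{ for all }i\},\\
\cC_d&=\{f:[0,1]^d\to[0,1]\ :\ f\text{ is convex}\}.
\end{align*}
In an \emph{$r$-round protocol}, the machines write binary strings on a public blackboard, simultaneously within each round. The string of machine $j$ may depend on $Y_j$, on all earlier rounds, and on public and private random seeds. Its length, which may be zero, is determined by the earlier rounds and the public seed. A central machine computes $\hat f$ from the full transcript $\Pi$ and the public seed. Under the \emph{individual constraint} each machine writes at most $b$ bits over all rounds. Under the \emph{sum constraint} the transcript has at most $mb$ bits. The minimax risks
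\[
\inf_{\Pi,\hat f}\ \sup_{f\in\mathcal F}\ \E\|\hat f-f\|^2
\]
under these constraints are written $R_r^{\rm ind}(\mathcal F)$ and $R_r^{\rm sum}(\mathcal F)$, so $R_r^{\rm sum}\le R_r^{\rm ind}$. The value $r=\infty$ allows any number of rounds.

Throughout, $n,m,b\ge1$ and
\[ B=mb,\qquad L=2+\log(nmb). \]
The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. For $d\ge2$ and $0\le r\le\infty$, with $a_0=0$, define
\begin{equation}\label{eq:rho}
\rho_r=n^{-1/d}\max\big\{\beta^{-1/(d-1)},\ \beta^{-a_r},\ m^{-1/d}\big\}.
\end{equation}
Substituting \eqref{eq:beta} shows that $\rho_\infty=\psi_{1/(2d-2)}$. Since $\beta\le e^L$, we also have
\begin{equation}\label{eq:manyrounds}
\rho_\infty\le\rho_r\le e\rho_\infty\qquad\text{for }r\ge\log L .
\end{equation}

We write $Y_j[S]$ for the observation of machine $j$ on the set $S$. For fixed $f$, observations on disjoint sets or at different machines are independent. Cubes are half open, except along the upper faces of $[0,1]^d$. The Euclidean unit ball is $\ball$. Information is measured in nats. The squared Hellinger distance $H^2=\sum(\sqrt p-\sqrt q)^2$ is subadditive on products and satisfies $\TV^2\le H^2\le\min(2,\KL)$.

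\section{Lower bounds for distributed estimation}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $n,m,b\ge1$ and $1\le r\le\infty$:
\begin{enumerate}
\item $R^{\rm sum}_r(\cM_d)\ge L^{-C}\rho_r$ for $d\ge2$;
\item $R^{\rm sum}_r(\cM_1)\ge L^{-C}\psi_1$;
\item $R^{\rm sum}_r(\cC_d)\ge L^{-C}\psi_{2/d}$ for $d\ge1$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} matches each bound under the individual constraint, up to a power of $L$. The following remarks use both theorems.

\begin{remark}
Take $\cM_2$ with $m=b=n$. One, two and three rounds give the rates $n^{-7/8}$, $n^{-31/32}$ and $n^{-127/128}$, and unlimited interaction gives $n^{-1}$. More generally, let $d\ge2$ and let $m$ and $b$ be fixed powers of $n$ with $\beta\to\infty$ and $b\le(mn)^{1-1/d}$. Then $\rho_r/\rho_\infty=\beta^{(2d)^{-r}/(2d-1)}$. Hence
\[ (1+o(1))\,\frac{\log\log n}{\log(2d)} \]
rounds are necessary and sufficient to come within a polylogarithmic factor of $R_\infty$.
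\end{remark}

\begin{remark}
To attain the centralized rate on $\cM_d$, $d\ge2$, with $r$ rounds, each machine needs $b\approx n^{1-1/d}\,m^{1/(da_r)-1}$ bits. This is $mn^{1-1/d}$ for one round, and it decreases to $(mn)^{1-1/d}$ as $r\to\infty$.
\end{remark}

\begin{remark}
Metric entropy does not determine the distributed rate. Both $\cM_3$ and $\cC_8$ have $L_2$ entropy of order $\varepsilon^{-4}$ \citep{gaowellner,guntu}. They have the same centralized rate and the same rate $\psi_{1/4}$ under unlimited interaction. Yet for every fixed $r$ their risks in the intermediate regime differ by a power of $\beta$.
\end{remark}

\subsection{Proof of the lower bounds}

We bound Bayes risks, so we may fix all random seeds and treat the protocol as deterministic. We use three standard facts.
\begin{itemize}
\item[(F1)] The event that the first $k$ rounds equal $\pi$ has the form $\bigcap_j\{Y_j\in A_j(\pi)\}$. Given this event the $Y_j$ are still independent, and $Y_j$ has its original law conditioned on $A_j(\pi)$.
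\item[(F2)] The transcript takes at most $2^B$ values. For independent $U_1,U_2,\dots$ we have $\sum_iI(U_i;\Pi)\le I((U_i)_i;\Pi)\le B$.
\item[(F3)] Suppose that on a set $S$ the function equals $g_0$ under one hypothesis and $g_1$ under another. The average of the two risks on $S$ is at least $\frac14\|g_1-g_0\|_{L_2(S)}^2(1-\TV)$, where $\TV$ is the distance between the two laws of $\Pi$.
\end{itemize}

The first lemma describes the effect of a small Gaussian shift. Part (a) is a strong data processing inequality in the spirit of \citet{braverman} and \citet{acunified}.

\begin{lemma}\label{lem:tilt}
Under $P$, let $G$ be standard normal and let $\Pi$ take at most $2^B$ values. Let $\dd P'=e^{sG-s^2/2}\,\dd P$ with $s^2\le\eta\le1$, and write $I,I'$ for mutual information under $P,P'$. With $e_\eta=Ce^{-c/\eta}$:
\begin{enumerate}
\item[(a)] $\KL(P_\Pi\|P'_\Pi)\le16\eta\,I(G;\Pi)+e_\eta$;
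\item[(b)] $P_\Pi\{\pi:P_\Pi(\pi)>2P'_\Pi(\pi)\}\le e_\eta$;
\item[(c)] if $G$ is a function of $(U,V)$, then $I'(U;\Pi\mid V)\le2I(U;\Pi\mid V)+Be_\eta$.
\end{enumerate}
\end{lemma}

Changing the signal at one machine from $f$ to $g$ is such a shift. It has $s^2=n\|f-g\|^2$, and $G$ depends only on that machine's data on $\{f\ne g\}$. The next lemma gives the bounds that do not depend on $r$.

\begin{lemma}\label{lem:cube}
Let the convex set $\mathcal F$ contain $f_0+\sum_{u=1}^T\omega_ug_u$ for all $\omega\in\{0,1\}^T$, where the $g_u$ have disjoint supports and $\|g_u\|^2=v$. If $B\le T/8$, or $v\le1/(mn)$, or $v\le T/(nB)$, then $R_\infty^{\rm sum}(\mathcal F)\ge cTv/L$.
\end{lemma}

\paragraph{Layers.} Let $d\ge2$. The \emph{$M$-subdivision} of a cube consists of $(dM)^d$ equal subcubes, indexed by $z\in\{0,\dots,dM-1\}^d$. \emph{Layer $v$} is the union of those with
\[ z_1+\dots+z_d=(d-1)(M-1)+v. \]
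For $0\le v<M$ and $u\in\{0,\dots,M-1\}^{d-1}$, layer $v$ contains exactly one subcube with $(z_1,\dots,z_{d-1})=u$. We call it \emph{cell $(v,u)$}. If $x\le y$ lie in different subcubes, then $y$ is in a strictly higher layer. A $[0,1]$-valued function is therefore monotone if it is $0$ below layer $v$, $1$ above layer $v$, and monotone on each subcube of layer $v$.

\paragraph{Unlimited interaction.} For each integer $M\ge1$ our classes contain hypercubes with $\|g_u\|^2=cT^{-2\alpha-1}$, where $c\le1$.
\begin{itemize}
\item In $\cM_1$, let $f_0=(u-1)/M$ and $g_u=1/M$ on the $u$th of $M$ equal intervals. Here $T=M$ and $\alpha=1$.
\item In $\cM_d$, let $f_0$ be the indicator of the layers above $0$ and $g_u$ the indicator of cell $(0,u)$. Here $T=M^{d-1}$ and $\alpha=1/(2d-2)$.
\item In $\cC_d$, let $f_0=\frac14+\frac{|x|^2}{2d}$ and $g_u=M^{-2}g(Mx-u)$, where $g$ is a small smooth bump supported in $(0,1)^d$. Here $T=M^d$ and $\alpha=2/d$.
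\end{itemize}
Choose the least $M$ for which
\[ T\ge8\psi_\alpha^{-1/(2\alpha)}=8\min\big\{B,\ (nB)^{\frac1{2\alpha+2}},\ (mn)^{\frac1{2\alpha+1}}\big\}. \]
Lemma~\ref{lem:cube} gives $R^{\rm sum}_\infty\ge c\psi_\alpha/L$. This proves parts 2 and 3 of the theorem, and it gives the first and third terms of \eqref{eq:rho}. In view of \eqref{eq:manyrounds}, part 1 will follow once we show that
\begin{equation}\label{eq:goal}
R_r^{\rm sum}(\cM_d)\ge c^{\,r}L^{-1}n^{-1/d}\beta^{-a_r}\qquad\text{for }\beta\ge1\text{ and }1\le r<\infty,
\end{equation}
because $c^r\ge L^{-C}$ when $r\le\log L$.

\paragraph{A nested prior.} Fix positive integers $M_0,\dots,M_r$. Consider a tree with its root at depth $-1$, in which each node of depth $k-1$ has $M_k^{d-1}$ children, for $0\le k\le r$. A node $p$ of depth $k-1$ carries a \emph{pointer} $\omega_p\in\{0,\dots,M_k-1\}$. A leaf, at depth $r$, carries a bit. The root has pointer $0$, and all other labels are independent and uniform.

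The labels assign a cube $Q_p$ to each node and define a function $f_\omega$. The root has the unit cube. For $p$ of depth $k-1$, take the $M_k$-subdivision of $Q_p$ and give the cells of layer $\omega_p$ to the children of $p$. On the rest of $Q_p$, set $f_\omega=1$ above layer $\omega_p$ and $f_\omega=0$ elsewhere. On the cube of a leaf, $f_\omega$ equals its bit. Induction from the leaves shows that $f_\omega\in\cM_d$. With $N_k=M_0\cdots M_k$, the number of nodes of depth $k$ and the side of their cubes are
\[ T_k=N_k^{d-1},\qquad h_k=d^{-k-1}/N_k. \]

Let $P_\omega^k$ be the law of the first $k$ rounds under $f_\omega$. Let $\omega^u$ be obtained from $\omega$ by resampling the labels of $u$ and all its descendants. With $u$ uniform among the nodes of depth $k$, define
\[ \delta_k=\E\,\TV\big(P^k_\omega,P^k_{\omega^u}\big). \]
This measures what $k$ rounds reveal about a subtree at depth $k$, and $\delta_0=0$. The key step shows that a protocol descends only one level per round.

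\begin{lemma}[Round elimination]\label{lem:round}
If $\eta=nh_0^d\le1$, then for $1\le k\le r$
\[ \delta_k\le2\delta_{k-1}+\Big(\frac{128\,nh_k^dB}{T_kM_k}+CmBe_\eta\Big)^{1/2}. \]
\end{lemma}

\begin{proof}
Draw $\omega$, a uniform node $p$ of depth $k-1$, and a uniform child $u$ of $p$. Put $\omega'=\omega^p$ and $\omega''=(\omega')^u$. Then $(\omega',\omega'')$ is distributed as $(\omega,\omega^u)$. Both $(\omega,\omega')$ and $(\omega,\omega'')$ are distributed as $(\omega,\omega^p)$.

\emph{Step 1: generate the history from $\omega$.} Let $\kappa_{\omega'}(\cdot\mid\pi)$ be the law of round $k$ under $f_{\omega'}$, given the history $\pi$ of the first $k-1$ rounds. The laws of the data are mutually absolutely continuous, so the possible histories do not depend on the labels. By the triangle inequality,
\begin{align*}
\TV(P^k_{\omega'},P^k_{\omega''})\le{}&\TV(P^{k-1}_{\omega'},P^{k-1}_\omega)+\TV(P^{k-1}_{\omega''},P^{k-1}_\omega)\\
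&+\E_{\pi\sim P_\omega^{k-1}}\TV\big(\kappa_{\omega'}(\cdot\mid\pi),\kappa_{\omega''}(\cdot\mid\pi)\big).
\end{align*}
By (F1), $\kappa_{\omega'}$ is the product of the laws $\kappa_{\omega',j}$ of the individual messages, and likewise for $\omega''$. Therefore
\begin{equation}\label{eq:step1}
\delta_k\le2\delta_{k-1}+\Big(\E\sum_j\Delta_j\Big)^{1/2},\qquad
\Delta_j=\E_{\pi\sim P_\omega^{k-1}}H^2\big(\kappa_{\omega',j}(\cdot\mid\pi),\kappa_{\omega'',j}(\cdot\mid\pi)\big).
\end{equation}

\emph{Step 2: change the signal at one machine only.} Fix $j$, the nodes and the labels. Let $P$ be the law of the data under $f_\omega$. Let $P'$ and $P''$ be the laws under which machine $j$ has signal $f_{\omega'}$ and $f_{\omega''}$ respectively, while all other machines keep $f_\omega$. By (F1), the conditional law of the message of machine $j$ given $\pi$ depends only on its own signal. It is thus $\kappa_{\omega',j}$ under $P'$ and $\kappa_{\omega'',j}$ under $P''$.

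The shift from $P$ to $P'$ is supported in $Q_p$, so it has $s^2\le\eta$. By Lemma~\ref{lem:tilt}(b), applied to the history, we may draw $\pi$ from $P'$ at the cost of a factor $2$ and an additive $2e_\eta$. Then $H^2\le\KL$ and the chain rule give $\Delta_j\le2\KL(P'_\Pi\|P''_\Pi)+2e_\eta$. The shift from $P'$ to $P''$ is supported in the cube $Q_u'$ that $\omega'$ assigns to $u$, so it has $s^2\le nh_k^d$. Lemma~\ref{lem:tilt}(a) gives
\begin{equation}\label{eq:step2}
\Delta_j\le32\,nh_k^d\,I'(Y_j[Q'_u];\Pi)+4e_\eta .
\end{equation}

\emph{Step 3: average over the hidden layer.} Let $S_v$ be layer $v$ of $Q_p$. Let $D_v$ be the union of the layers from $\omega_p$ to $v$, with layer $v$ excluded. Put $v=\omega'_p$. The cubes $Q'_u$ of the children of $p$ are disjoint subsets of $S_v$, and $P'$ does not depend on $u$. Moreover $f_{\omega'}=f_\omega$ outside $S_v\cup D_v$. By independence and Lemma~\ref{lem:tilt}(c),
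\begin{equation}\label{eq:step3}
\sum_uI'(Y_j[Q'_u];\Pi)\le I'\big(Y_j[S_v];\Pi\mid Y_j[D_v]\big)\le2I\big(Y_j[S_v];\Pi\mid Y_j[D_v]\big)+Be_\eta .
\end{equation}
The right side is computed under $P$, and it depends on $\omega'$ only through $v$. Applying the chain rule once to the layers $v\ge\omega_p$ and once to the layers $v\le\omega_p$ gives
\[ \sum_{v=0}^{M_k-1}I\big(Y_j[S_v];\Pi\mid Y_j[D_v]\big)\le2I(Y_j[Q_p];\Pi). \]
Finally, $\sum_{j,p}I(Y_j[Q_p];\Pi)\le B$ by (F2). Given $\omega$, the triple $(p,v,u)$ is uniform on $T_kM_k$ values. Averaging \eqref{eq:step2} and using \eqref{eq:step3}, we obtain
\[ \E\sum_j\Delta_j\le\frac{128\,nh_k^dB}{T_kM_k}+CmBe_\eta . \]
Substitution in \eqref{eq:step1} completes the proof.
\end{proof}

\paragraph{Choice of the prior.} Let $\beta\ge1$ and $\tau_k=n^{-1/d}\beta^{-a_k}$. The identity $2da_k=1+a_{k-1}$ gives $nB\tau_k^{2d}=\tau_{k-1}$. For a small constant $c_0$, set
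\[ \varepsilon=c_02^{-r}/L,\qquad M_0=\lceil1/(\varepsilon\tau_0)\rceil,\qquad M_k=\lceil\tau_{k-1}/\tau_k\rceil\quad(1\le k\le r). \]
Then $1\le\varepsilon\tau_kN_k\le2^{k+1}$. Consequently $nh_0^d\le\varepsilon$ and
\[ \frac{nh_k^dB}{T_kM_k}\le nB(\varepsilon\tau_k)^{2d-1}\frac{\tau_k}{\tau_{k-1}}=\varepsilon^{2d-1}\le\varepsilon^2 . \]
Since $mB\le e^{2L}$, Lemma~\ref{lem:round} yields $\delta_r\le2^r(128\varepsilon^2+Ce^{2L-c/\varepsilon})^{1/2}\le1/4$ when $c_0$ is small.

Resampling a leaf flips its bit with probability $1/2$. Flipping the bit therefore moves the law of $\Pi$ by $2\delta_r\le1/2$ in total variation, on average. Apply (F3) on the cube of each leaf, conditionally on all the other labels. The Bayes risk is at least
\[ \frac{T_rh_r^d}8=\frac{d^{-d(r+1)}}{8N_r}\ge c^{\,r}\,\frac{\tau_r}{L}. \]
This proves \eqref{eq:goal} and Theorem~\ref{thm:lower}.\qed

\section{Achievability}\label{sec:upper}

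\begin{theorem}\label{thm:upper}
For all $n,m,b\ge1$:
\begin{enumerate}
\item $R^{\rm ind}_r(\cM_d)\le L^{C}\rho_r$ for $d\ge2$ and $1\le r\le\infty$;
\item $R^{\rm ind}_1(\cM_1)\le L^{C}\psi_1$;
\item $R^{\rm ind}_1(\cC_d)\le L^{C}\psi_{2/d}$ for $d\ge1$.
\end{enumerate}
\end{theorem}

\subsection{High-level idea}

Think of a monotone function that jumps from $0$ to $1$ across a surface. On its own, each machine can locate the surface to within $h_0=n^{-1/d}$. Suppose the surface is known to within $h_{k-1}$. The uncertain region then contains $h_{k-1}h_k^{-d}$ cubes of side $h_k$. Deciding on which side a cube lies takes one bit from each of $1/(nh_k^d)$ machines. A round of $B$ bits therefore reaches the resolution given by $nBh_k^{2d}=h_{k-1}$, which is the recursion in the lower bound. Refining near an estimated boundary is an idea from active learning \citep{castro}. Here there are two further issues. Jumps of every height must be handled, and in the first round the machines disagree about where the surface is.

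For a convex function, an average over any ellipsoid centered at $x$ is an upper bound for $f(x)$. The best ellipsoid depends on $f$ and may be very thin. We show that thin ellipsoids are needed so rarely that the machines can send one summary serving all of them, and the central machine can choose afterwards. For both shapes the estimator is a minimum of upper confidence bounds, as in the confidence bands of \citet{dumbgen}.

\subsection{Algorithms}

``With high probability'' will mean with probability at least $1-e^{-C_0L}$, where $C_0$ can be made as large as needed by enlarging the other constants. We may thus take unions over $e^{CL}$ events. All estimates are clipped to $[0,1]$ and all target rates exceed $e^{-L}$, so the exceptional events do not affect the result. By \eqref{eq:manyrounds} we may assume $r\le\lceil\log L\rceil$.

\paragraph{Groups.} Let $J=\lceil L^C\rceil$ for a large $C$. We arrange $J$ independent groups, each with at least $J$ machines.
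\begin{itemize}
\item If $m\ge J^2$, form $J$ groups of $\lfloor m/J\rfloor$ machines.
\item If $m<J^2\le b$, each machine acts as $q=J^2$ machines with sample size $n/q$ and $\lfloor b/q\rfloor$ bits each. Their independent observations are $Y_j+\sqrt{q/n}\,(W'_i-\bar W')$, where $W'_1,\dots,W'_q$ are private Brownian sheets with average $\bar W'$.
\item If $m,b<J^2$, the target rates exceed $B^{-4}\ge L^{-C}$, and $\hat f=0$ suffices.
\end{itemize}
In the first two cases $n,m,b$, and hence the rates, change by factors of at most $L^C$. From now on $n,m,b,B,\beta$ and the rates refer to one group, while $L$ keeps its original value. We allow $e^{-CL}\le n\le e^L$. Each task below is given its own groups.

\paragraph{Upper envelopes.} Let $t_0\ge e^{-L}$, and let $t$ range over the powers of $1/2$ in $[t_0,1/16]$. For all these $t$ in parallel we build functions $U_t$ such that, with high probability,
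\begin{equation}\label{eq:env}
U_t\ge f\ \text{ everywhere},\qquad \mathrm{vol}\{U_t>f+4t\}\le C\bar\rho/t^2 .
\end{equation}
The estimator is $\hat f=\min_tU_t$, clipped to $[0,1]$. Summing over the dyadic size of the error gives
\begin{equation}\label{eq:sum}
\|\hat f-f\|^2\le C(t_0^2+L\bar\rho).
\end{equation}
If the range of $t$ is empty, $\hat f=0$ satisfies \eqref{eq:sum}.

\paragraph{Monotone functions.} The following lemma lets machines report on lists that they have chosen separately.

\begin{lemma}\label{lem:poll}
Consider at most $e^{CL}$ items $Q$ with means $\mu(Q)\in[0,1]$, and let $\sigma\ge e^{-CL}$. Machine $j$ has a private list of at most $\ell$ items, and variables $X_j(Q)\sim N(\mu(Q),\sigma^2)$ that are independent across machines and independent of the lists. Suppose that $\zeta=CL(1/m+\ell/B)^{1/2}\le1$. After one round with $b$ bits per machine, the central machine can form intervals $I(Q)$ such that, with high probability, $\mu(Q)\in I(Q)$ for all $Q$, and $|I(Q)|\le\sigma\zeta$ for each $Q$ that is on every list.
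\end{lemma}

For a dyadic cube $Q$ of side $h$, let $\mu(Q)$ be the average of $f$ over $Q$, and let $Q^\pm=Q\pm(h,\dots,h)$. If $Q^-$ lies outside the unit cube, set $\mu(Q^-)=0$ and $I(Q^-)=\{0\}$. If $Q^+$ lies outside, set $\mu(Q^+)=1$ and $I(Q^+)=\{1\}$. Then
\[ \mu(Q^-)\le f\le\mu(Q^+)\quad\text{on }Q. \]
Call $\gamma(Q)=\mu(Q^+)-\mu(Q^-)$ the \emph{gap} of $Q$. The cubes of side $h$ lie on at most $dh^{1-d}$ diagonals, and along each diagonal the gaps telescope to at most $2$. Hence
\begin{equation}\label{eq:count}
\#\{Q\text{ of side }h:\gamma(Q)\ge t\}\le2d\,h^{1-d}/t .
\end{equation}
A family of intervals \emph{marks} $Q$ if $\min I(Q^+)-\max I(Q^-)\ge t$. We write $[x]_2$ for the least element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\min(x,1)$.

\medskip\noindent\textbf{Algorithm 1} (monotone $f$, one value of $t$, using $r$ groups)
\begin{enumerate}
\item Let $\Lambda=C_1L^3$ with $C_1$ large.
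\begin{itemize}
\item If $d\ge2$, put $\rho=\rho_r$ and $h_k=[\Lambda\rho_k/t]_2$ for $0\le k\le r$.
\item If $d=1$, put $r=1$, $\rho=\psi_1$, $h_1=[\Lambda\rho/t]_2$ and $h_0=\max\{h_1,[\Lambda/(nt^2)]_2\}$.
\end{itemize}
Put $t_0=\Lambda\sqrt\rho$, $\bar\rho=\Lambda\rho$ and $\ell_k=\min\{CLh_{k-1}/(th_k^d),\ 2h_k^{-d}\}$.
\item Each machine of group 1 splits its data into two independent copies. From the first it forms intervals of length $t$ centered at the empirical averages of the cubes of side at least $h_0$, and it marks cubes accordingly. It \emph{selects} the children of its marked cubes of side greater than $h_0$, and the subcubes of side $h_1$ of its marked cubes of side $h_0$.
\item In round $k=1,\dots,r$:
\begin{enumerate}
\item Each machine of group $k$ lists those $Q^\pm$ inside the unit cube for which $Q$ is selected, keeping at most $\ell_k$ entries.
\item The group runs Lemma~\ref{lem:poll} on its unused data. The items are all dyadic cubes of side at least $h_k$. The variables are the empirical averages, with noise added to make their variance $\sigma^2=2/(nh_k^d)$. If $h_k=1$, nothing needs to be sent.
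\item The resulting intervals mark some cubes of side $h_k$. If $k<r$, every machine of group $k+1$ selects their subcubes of side $h_{k+1}$.
\end{enumerate}
\item Let $U_t(x)$ be the least value of $\max I(Q^+)$ over all rounds and all cubes $Q\ni x$.
\end{enumerate}

\paragraph{Convex functions.} We first reduce to an interior problem. Consider the intervals $[s,2s]$, for $s=\frac14,\frac18,\dots$ down to order $e^{-L}$, and their reflections about $\frac12$. Their products form $CL^d$ boxes that cover all but volume $Ce^{-L}$ of the unit cube. Enlarge each side $[s,2s]$ to $[s/2,5s/2]$, and similarly for the reflections. In that coordinate a function in $\cC_d$ has slope at most $2/s$ in absolute value on the enlarged box. Rescaling an enlarged box of volume $v$ to the unit cube therefore gives model \eqref{eq:model} with sample size $nv$ and a $4\sqrt d$-Lipschitz function. The loss is multiplied by $v$, and $v\,\psi_{2/d}(nv,m,b)\le\psi_{2/d}(n,m,b)$.

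It is thus enough to estimate a $4\sqrt d$-Lipschitz $f\in\cC_d$ on $[\frac14,\frac34]^d$, and we establish \eqref{eq:env} on that cube. Put $\rho=\psi_{2/d}$. One lemma handles communication and another handles geometry.

\begin{lemma}\label{lem:sketch}
Let $f\in\cC_d$ be $4\sqrt d$-Lipschitz and let $B\ge CL$. Let $V\subset L_2$ be a subspace of dimension $D\le e^{CL}$, and let $\mathcal K\subset V$ have at most $e^{CL}$ elements. After one round with two groups, the central machine can form $\check f\in V$ such that, with high probability,
\[ \langle\check f-f,K\rangle^2\le CL^3\|K\|^2\Big(\rho^{1+d/4}+\frac D{nB}\Big)\qquad\text{for all }K\in\mathcal K. \]
\end{lemma}

\begin{lemma}\label{lem:geom}
Let $f$ be convex and $4\sqrt d$-Lipschitz on $\R^d$. Let $0<t\le1\le s$ and $w=\sqrt{t/s}$. For every $x\in[0,1]^d$ outside a set of volume $C/s$, there is a symmetric matrix $A$ such that
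\begin{equation}\label{eq:A}
\tfrac w2\,\mathrm{Id}\preceq A\preceq\sqrt t\,\mathrm{Id},\qquad \det A\ge c\,t^{d/2}/s,
\end{equation}
and $f(x+y)+f(x-y)-2f(x)\le2t$ for all $y\in A\ball$.
\end{lemma}

\noindent\textbf{Algorithm 2} (convex $f$, one value of $t$, using two groups)
\begin{enumerate}
\item Put $\bar\rho=L^{C_2}\rho$ with $C_2$ large, $t_0=\sqrt{\bar\rho}$, $s=t^2/\bar\rho$ and $w=\sqrt{\bar\rho/t}$.
\item Let $V$ be the space of trigonometric polynomials with frequencies $|k|_\infty\le CL/w$. Compute $\check f$ by Lemma~\ref{lem:sketch}.
\item Let $\Gamma\sim N(0,\mathrm{Id}/(CL))$, and let $K_{x,A}$ be the projection onto $V$ of the periodized density of $x+A\Gamma$. Set
\[ U_t(x)=t+\inf\{\langle\check f,K_{x,A}\rangle:\ A\text{ satisfies \eqref{eq:A}}\}. \]
\end{enumerate}

\subsection{Analysis}

\paragraph{Algorithm 1.} We first check three inequalities:
\begin{equation}\label{eq:req}
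nh_0^dt^2\ge\Lambda,\qquad \ell_k\le\frac{CLB}\Lambda,\qquad \frac1{nh_k^dt^2}\Big(\frac1m+\frac{\ell_k}B\Big)\le\frac3\Lambda .
\end{equation}
The first is needed only if $h_0<1$, and the other two only for $k\ge1$ with $h_k<1$.

Let $d\ge2$. The sequence $\rho_k$ is nonincreasing and satisfies
\begin{equation}\label{eq:four}
n\rho_0^d\ge1,\qquad mn\rho_k^d\ge1,\qquad B\rho_k^d\ge\rho_{k-1},\qquad nB\rho_k^{2d}\ge\rho_{k-1}.
\end{equation}
The first two are immediate. With $u_k=n^{1/d}\rho_k$, the last two say that $\beta\min(u_k^d,u_k^{2d})\ge u_{k-1}$. If $\beta<1$, every $u_k$ equals $\beta^{-1/(d-1)}\ge1$ and equality holds. If $\beta\ge1$, then $u_k\le1$, and $u_k\ge\beta^{-a_k}$ gives both $\beta u_k^{2d}\ge\beta^{-a_{k-1}}$ and $\beta u_k^{2d}\ge u_k\ge m^{-1/d}$. This proves \eqref{eq:four}.

When $h_k<1$ we have $h_k\ge\Lambda\rho_k/t$, and always $h_{k-1}\le2\Lambda\rho_{k-1}/t$. As $t^{d-2}\le1$, it follows that
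\[ nh_k^dt^2\ge\Lambda n\rho_k^d,\qquad \ell_k\le\frac{CL}\Lambda\,\frac{\rho_{k-1}}{\rho_k^d}. \]
Together with \eqref{eq:four}, these give \eqref{eq:req}.

Let $d=1$. The first inequality in \eqref{eq:req} holds by the choice of $h_0$. For the second, if $h_0=h_1$ then $\ell_1\le CL/t\le CLB/\Lambda$, because $t\ge\Lambda\sqrt\rho\ge\Lambda/B$. If $h_0>h_1$, then $\Lambda/(nt^2)>h_1\ge\Lambda\rho/t$, so $t<1/(n\rho)$ and
\[ \ell_1\le\frac{2t}{\Lambda\rho}\le\frac2{\Lambda n\rho^2}\le\frac{2B}\Lambda . \]
The left side of the third inequality is at most $1/(\Lambda mn\rho^{3/2})+2/(\Lambda^2nB\rho^2)\le3/\Lambda$.

Now take $C_1$ large and recall that $m\ge J$. By \eqref{eq:req}, Gaussian tail bounds and Lemma~\ref{lem:poll}, two statements hold with high probability. First, every interval formed in the algorithm contains its mean. Second, $|I(Q)|\le t$ whenever $Q$ is on every list of the round. On this event a marked cube has gap at least $t$. So by \eqref{eq:count} no list is truncated. Conversely, a cube with gap at least $3t$ is marked whenever its two intervals have length at most $t$. Also $U_t\ge f$ everywhere.

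Fix $x$ and follow the cubes containing $x$ with sides $1,\frac12,\dots,h_0,h_1,\dots,h_r$. The first has gap $1$. Suppose the last has gap less than $3t$, and let $Q$ be the first cube in the sequence with this property. All earlier cubes have gap at least $3t$. By induction along the sequence, each of them is marked, by every machine in Step 2 or publicly in Step 3(c). Thus $Q$ is selected by every machine of the relevant group, and
\[ U_t(x)\le\mu(Q^+)+t\le\mu(Q^-)+4t\le f(x)+4t . \]
By \eqref{eq:count}, the remaining points have volume at most $dh_r/t\le2d\bar\rho/t^2$. This is \eqref{eq:env}, and \eqref{eq:sum} proves parts 1 and 2 of Theorem~\ref{thm:upper}.

\paragraph{Algorithm 2.} Let $\Gamma'$ be $\Gamma$ conditioned on $\ball$. For $x\in[\frac14,\frac34]^d$ and $A$ satisfying \eqref{eq:A}, the point $x+A\Gamma'$ lies in the unit cube, since $\sqrt t\le\frac14$. The Fourier coefficients of the periodized density have modulus $\exp(-c|Ak|^2/L)$, and $|Ak|\ge w|k|/2$. Both the conditioning and the projection onto $V$ therefore have an effect of size $e^{-C_0L}$, and
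\[ |\langle f,K_{x,A}\rangle-\E f(x+A\Gamma')|\le t/2 . \]
By Poisson summation and \eqref{eq:A}, $\|K_{x,A}\|^2\le CL^{d/2}/\det A\le L^Ct^{2-d/2}/\bar\rho$. Also $D\le L^C(t/\bar\rho)^{d/2}$ and $1/(nB)\le\rho^{1+d/2}$. Since $t^2\ge\bar\rho\ge\rho$, Lemma~\ref{lem:sketch} gives
\[
\langle\check f-f,K_{x,A}\rangle^2\le L^C\,\frac{t^{2-d/2}}{\bar\rho}\Big(\rho^{1+d/4}+\Big(\frac t{\bar\rho}\Big)^{d/2}\rho^{1+d/2}\Big)\le2L^Ct^2\frac\rho{\bar\rho}\le\frac{t^2}{16}
\]
when $C_2$ is large. Here we take $\mathcal K$ to consist of an orthonormal basis of $V$ and the kernels on a net of mesh $e^{-CL}$ in $(x,A)$. The basis bounds the norm of the error in $V$ by $e^{CL}$, and $(x,A)\mapsto K_{x,A}$ is $e^{CL}$-Lipschitz. So for a fine enough net the error is at most $t/2$ for all $(x,A)$.

With high probability, then, $\langle\check f,K_{x,A}\rangle$ is always within $t$ of $\E f(x+A\Gamma')$. Jensen's inequality gives $U_t\ge f$. Extend $f$ to a convex function on $\R^d$ with the same Lipschitz constant, and apply Lemma~\ref{lem:geom}. Outside a set of volume $C/s=C\bar\rho/t^2$, symmetry of $\Gamma'$ gives an admissible $A$ with $\E f(x+A\Gamma')\le f(x)+t$. At such points $U_t(x)\le f(x)+3t$. This is \eqref{eq:env}, and \eqref{eq:sum} proves part 3.\qed

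\section{Discussion}\label{sec:disc}

Our upper and lower bounds differ by powers of $\log(nmb)$. They leave open whether interaction saves a logarithmic factor for $\cM_1$ or $\cC_d$.

A second question concerns regression with $n$ random design points at each machine. Our theorems are for white noise, and no asymptotic equivalence is available that would transfer them for classes as rough as $\cM_d$. The nested prior still makes sense in that model, but the exponents may differ.

Finally, Lemma~\ref{lem:sketch} searches a net of exponential size. It would be useful to have a one-round protocol for convex functions that runs in polynomial time.

\appendix
\section{Proof of lemmas}

\subsection{Proof of Lemma \ref{lem:tilt}}

Let $Z=e^{sG-s^2/2}$ and $X=\E[Z\mid\Pi]=P'_\Pi(\Pi)/P_\Pi(\Pi)$. Let $\chi(x)=4(1/x-3/2)_+$, which is convex on $(0,\infty)$. Gaussian tails and the Cauchy--Schwarz inequality bound $\E\chi(Z)$ and $\|(Z-2)_+\|_2$ by $Ce^{-c/\eta}$. By Jensen's inequality $\E\chi(X)\le\E\chi(Z)$. Since $\chi\ge1$ on $(0,\frac12)$, this proves (b).

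For (a), we have $x-1-\log x\le(x-1)^2$ for $x\ge\frac12$, and $x-1-\log x\le1/x\le\chi(x)$ for $x<\frac12$. As $\E X=1$,
\[ \KL(P_\Pi\|P'_\Pi)\le\mathrm{Var}(X)+\E\chi(X)\le2\,\mathrm{Var}\big(\E[Z\wedge2\mid\Pi]\big)+Ce^{-c/\eta}. \]
The variable $Z\wedge2$ is a $2|s|$-Lipschitz function of $G$, so it is sub-Gaussian with variance proxy $4s^2$. The variational formula for relative entropy gives
\[ \big(\E[Z\wedge2\mid\Pi]-\E[Z\wedge2]\big)^2\le8s^2\,\KL(P_{G\mid\Pi}\|P_G). \]
Taking expectations proves (a).

For (c), the law of $\Pi$ given $(U,V)$ is the same under $P$ and $P'$. Put $\kappa=\KL(P_{\Pi\mid U,V}\|P_{\Pi\mid V})\ge0$. Replacing the reference law $P'_{\Pi\mid V}$ by $P_{\Pi\mid V}$ can only increase the average divergence under $P'$. Hence
\[ I'(U;\Pi\mid V)\le\E[Z\kappa]\le2I(U;\Pi\mid V)+\|(Z-2)_+\|_2\,\|\kappa\|_2 . \]
Let $\iota=-\log P_{\Pi\mid V}(\Pi)$. Then $\kappa\le\E[\iota\mid U,V]$ and $P(\iota>B\log2+x)\le e^{-x}$. So $\|\kappa\|_2\le\|\iota\|_2\le CB$, which proves (c).\qed

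\subsection{Proof of Lemma \ref{lem:cube}}

Take $\omega$ uniform, and let $\epsilon_u$ be the total variation distance between the laws of $\Pi$ given $\omega_u=0$ and given $\omega_u=1$. By (F3), it suffices to show that the average of the $\epsilon_u$ is at most $\frac12$.

If $B\le T/8$, this follows from $\epsilon_u^2\le2I(\omega_u;\Pi)$ and (F2). If $v\le1/(mn)$, neighboring vertices give laws of the full data with divergence $mnv/2\le\frac12$, and Pinsker's inequality applies.

In the remaining case $nv\le T/B\le8$. Since $\mathcal F$ is convex, we may shrink each $g_u$ to have squared norm $c_0v/L$, for a small $c_0$. Put $\eta=c_0nv/L$ and fix $\omega$. Let $P$ be the law of $\Pi$ under $\omega$. Let $P^u$ be its law when $\omega_u$ is flipped, and $P^{u,j}$ its law when $\omega_u$ is flipped at machine $j$ only. By (F1), $P^u/P=\prod_j(P^{u,j}/P)$. Lemma~\ref{lem:tilt}(a) and (F2) give
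\[ \frac1T\sum_u\KL(P\|P^u)=\frac1T\sum_{u,j}\KL(P\|P^{u,j})\le\frac{16\eta B}T+me_\eta\le\frac12 \]
for small $c_0$. Pinsker's inequality and convexity of total variation finish the proof.\qed

\subsection{Proof of Lemma \ref{lem:poll}}

Condition on the lists. For $y\in\{0,\sigma,\dots,\lceil1/\sigma\rceil\sigma\}$, let
\[ z_j(Q,y)=\mathbf 1\{Q\text{ is on list }j\}\exp\Big(-\frac{(X_j(Q)-y)^2}{2\sigma^2}\Big). \]
The vector $z_j$ has entries in $[0,1]$ and $\|z_j\|^2\le3\ell$. Put $S=C\sqrt{\ell L}$. For each of its bits, machine $j$ takes a fresh public vector $\epsilon$ of independent random signs. It sends a random $\xi\in\{\pm1\}$ whose mean is $\langle\epsilon,z_j\rangle/S$ clipped to $[-1,1]$. Let $\hat z$ be the average of the $B$ vectors $S\xi\epsilon$.

Clipping occurs with probability at most $e^{-C_0L}$. So given $z_j$, each coordinate of $S\xi\epsilon$ has mean within $S/\sqrt B$ of the same coordinate of $z_j$. Apply Hoeffding's inequality to the $B$ bits given the data, and then to the $m$ machines. With high probability, for all $Q$ and $y$,
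\begin{equation}\label{eq:fit}
\Big|\hat z(Q,y)-\frac{\lambda}{\sqrt2}\exp\Big(-\frac{(\mu-y)^2}{4\sigma^2}\Big)\Big|\le\frac\zeta{64},
\end{equation}
where $\mu=\mu(Q)$ and $\lambda$ is the fraction of lists that contain $Q$. Define $I(Q)$ as the convex hull of all $\mu\in[0,1]$ for which some $\lambda\in[0,1]$ satisfies \eqref{eq:fit} for every $y$, or as $[0,1]$ if there are none. Then $\mu(Q)\in I(Q)$.

Suppose $Q$ is on every list, and take grid points $y\le\mu(Q)\le y+\sigma$. At these two points the fitted values for the true pair $(\mu(Q),1)$ exceed $\frac12$. Those for any other feasible pair differ from them by at most $\zeta/32$. So the logarithm of the ratio of the two values differs by at most $\zeta/4$ between the pairs. This logarithm equals $(\mu-y)/(2\sigma)-\frac14$. Hence $|\mu-\mu(Q)|\le\sigma\zeta/2$ for every feasible $\mu$.\qed

\subsection{Proof of Lemma \ref{lem:sketch}}

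Both groups use the periodic one-bit quantizer of \citet{boufounos}. If $\phi$ is uniform on $[0,2\pi]$, then $\E[\sgn\sin(x+\phi)\sgn\sin(y+\phi)]=\Theta(x-y)$, where
\[ \Theta(x)=1-\frac2\pi\,\mathrm{dist}(x,2\pi\mathbb Z)=\frac8{\pi^2}\sum_{k=1,3,5,\dots}\frac{\cos kx}{k^2}. \]

\emph{The first group gives a pilot estimate.} Put $\varepsilon^2=C_3(B^{-4/d}+n^{-4/(d+4)})$ with $C_3$ large. By \citet{bronshtein}, the $4\sqrt d$-Lipschitz members of $\cC_d$ have an $\varepsilon$-net $\mathcal N$ in the supremum norm with $\log|\mathcal N|\le C\varepsilon^{-d/2}$. This is at most $Cn\varepsilon^2$, and at most $CC_3^{-d/4}B$. Fix $g^*\in\mathcal N$ with $\|g^*-f\|\le\varepsilon$.

Machine $j$ lets $\hat f_j$ maximize $\int g\,\dd Y_j-\frac12\|g\|^2$ over $\mathcal N$. Comparing with $g^*$ and taking a union bound gives, with high probability,
\[ \|\hat f_j-f\|^2\le\varepsilon^2+C\|\hat f_j-g^*\|\sqrt{(\log|\mathcal N|+L)/n}. \]
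Hence $\|\hat f_j-f\|\le\tau$ for all $j$, where $\tau^2=C(\varepsilon^2+L/n)\ge\varepsilon^2$. Condition on such $\hat f_j$.

For each bit, machine $j$ takes a fresh public pair $(G,\phi)$, with $G$ standard Gaussian on the span of $\mathcal N$. It sends $\xi=\sgn\sin(\langle G,\hat f_j\rangle/\tau+\phi)$. The central machine chooses $\tilde f$ to maximize the average of $\xi\sgn\sin(\langle G,g\rangle/\tau+\phi)$ over $g\in\mathcal N$. Such a term has mean $q(\|\hat f_j-g\|/\tau)$, where
\[ q(x)=\frac8{\pi^2}\sum_{k=1,3,5,\dots}k^{-2}e^{-k^2x^2/2} \]
is strictly decreasing. The mean is at least $q(2)$ for $g=g^*$, and at most $q(3)$ if $\|g-f\|>4\tau$. By Hoeffding's inequality, $\|\tilde f-f\|\le4\tau$ except with probability $2|\mathcal N|e^{-cB}$. For large $C_3$ and $B\ge CL$, this is at most $e^{-C_0L}$.

\emph{The second group gives a linear correction.} Identify $V$ with $\R^D$. Let $x$, $\tilde x$ and $x_j\sim N(x,\mathrm{Id}/n)$ be the coefficient vectors of $f$, $\tilde f$ and $Y_j$. With high probability,
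\[ \|x_j-\tilde x\|^2\le S_0^2:=C\big(\tau^2+(D+L)/n\big)\quad\text{for all }j. \]
Condition on such $x_j$ and $\tilde x$, and put $S=C\sqrt L\,S_0$. For each bit, machine $j$ takes fresh public $G\sim N(0,\mathrm{Id}_D)$ and $\phi$, and sends $\xi=\sgn\sin(\langle G,x_j\rangle/S+\phi)$. This message does not involve the pilot, so both groups speak in the same round. The central machine forms
\[ Z=\frac{\pi S}2\,\xi\,\sgn\cos\big(\langle G,\tilde x\rangle/S+\phi\big)\,G, \]
and lets $\check f$ be $\tilde x$ plus the average of these $B$ vectors.

We have $\Theta(\theta-\pi/2)=2\theta/\pi$ for $|\theta|\le\pi/2$. Therefore $\E[Z\mid G]=\langle G,x_j-\tilde x\rangle G$ unless $|\langle G,x_j-\tilde x\rangle|>\pi S/2$, which has probability at most $e^{-C_0L}$. By Cauchy--Schwarz, $\E\langle Z,K\rangle$ is within $S\|K\|/\sqrt B$ of $\langle x_j-\tilde x,K\rangle$. The variables $\langle Z,K\rangle$ are independent, and they are sub-Gaussian because $|\langle Z,K\rangle|\le\frac\pi2S|\langle G,K\rangle|$. Unconditionally, the average of the $x_j$ is $N(x,\mathrm{Id}/(mn))$. So with high probability, for all $K\in\mathcal K$,
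\[ \langle\check f-f,K\rangle^2\le CL\|K\|^2\Big(\frac{S^2}B+\frac1{mn}\Big)\le CL^3\|K\|^2\Big(\frac{\varepsilon^2}B+\frac1{mn}+\frac D{nB}\Big). \]
The definition of $\rho=\psi_{2/d}$ gives $1/B\le\rho^{d/4}$, $1/(nB)\le\rho^{(d+2)/2}$ and $1/(mn)\le\rho^{1+d/4}$. Hence $B^{-1-4/d}\le\rho^{1+d/4}$ and
\[ \frac{n^{-4/(d+4)}}B=(nB)^{-\frac4{d+4}}B^{-\frac d{d+4}}\le\rho^{\frac{8(d+2)+d^2}{4(d+4)}}=\rho^{1+d/4}. \]
Thus $\varepsilon^2/B+1/(mn)\le C\rho^{1+d/4}$, and the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem:geom}}

The volume estimate below is a functional counterpart of the cap covering bounds of \citet{barany}. We derive it from the centered sections of \citet{caffarelli}. Put $F(x)=f(x)+|x|^2$ and
\[ g_x(y)=F(x+y)+F(x-y)-2F(x),\qquad S_x=\{y:g_x(y)\le2t\}. \]
The function $g_x$ is convex and even, and $g_x(y)\ge2|y|^2$. So $S_x$ is a symmetric convex body inside $\sqrt t\,\ball$. By John's theorem there is a positive definite $A_0$ with $A_0\ball\subset S_x\subset\sqrt d\,A_0\ball$. We show that outside a set of volume $C/s$,
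\[ \text{(i)}\quad w\ball\subset S_x,\qquad\qquad\text{(ii)}\quad\det A_0\ge c\,t^{d/2}/s. \]
Then $A=(A_0+w\,\mathrm{Id})/2$ satisfies $A\ball\subset S_x$ and has all the required properties.

(i) Let $\chi\ge0$ be a fixed smooth function with compact support that equals $1$ on the unit cube. For $|y|\le2$,
\[ \int_{[0,1]^d}g_x(y)\,\dd x\le\int\big(F(x)-F(0)\big)\big(\chi(x+y)+\chi(x-y)-2\chi(x)\big)\,\dd x\le C|y|^2 . \]
By Jensen's inequality and $g_x\ge0$, the supremum of $g_x$ on $w\ball$ is at most $2^d$ times its average on $2w\ball$. The integral of this supremum over $x$ is thus at most $Cw^2=Ct/s$. Markov's inequality gives (i).

(ii) The function
\[ p\mapsto\int\big(F(x)+t+p\cdot y-F(x+y)\big)_+\,\dd y \]
is finite and differentiable, and it tends to infinity with $|p|$. At a minimizer its gradient vanishes, which says that the convex body
\[ \Omega=\{y:F(x+y)\le F(x)+t+p\cdot y\} \]
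has centroid $0$. A convex body with centroid $0$ satisfies $-\Omega\subset d\,\Omega$. Hence $\Omega/d\subset\Omega\cap(-\Omega)\subset S_x$.

Suppose that $q\cdot y<t$ for all $y\in\Omega$. Then $F(x+y)-F(x)-(p+q)\cdot y$ vanishes at $0$ and is positive on the boundary of $\Omega$. It has an interior minimum, so $p+q\in\partial F(x+\Omega)$. Since $\Omega\subset d^{3/2}A_0\ball$, the set of such $q$ has volume at least $ct^d/\det A_0$.

Let $\nu(E)=\mathrm{vol}\,\partial F(E)$ be the Monge--Amp\`ere measure of $F$, which is a Borel measure \citep[Chapter 1]{gutierrez}. We have shown that
\[ \nu\big(x+d\sqrt t\,\ball\big)\ge c\,t^d/\det A_0 . \]
The subgradients of $F$ on $[-d,1+d]^d$ are bounded by $C$, so this cube has $\nu$-measure at most $C$. By Fubini's theorem, $\int_{[0,1]^d}\nu(x+d\sqrt t\,\ball)\,\dd x\le Ct^{d/2}$. By Markov's inequality, $\nu(x+d\sqrt t\,\ball)\le st^{d/2}$ outside a set of volume $C/s$. This gives (ii).\qed

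\end{document}
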